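# A Deterministic Strongly Polynomial Algorithm for the von Neumann Problem, Nearly Linear in the Number of Columns

Claude

*Autonomous unpublished manuscript*

Li, Roos and Terlaky solve the von Neumann problem for an $m\times n$ integer matrix of binary size $L$ in $O(n^5L)$ arithmetic operations. We give a deterministic algorithm that needs $m^{O(1)}n\log n$ operations, whatever the value of $L$. It reduces the problem to linear programs of size polynomial in $m$, and solves these by a recent strongly polynomial algorithm. To our knowledge, earlier deterministic bounds independent of $L$ were either exponential in $m$ or of degree at least 50 in $n$, and a bound of our form required randomization. The exponent of $m$ is large, so the improvement applies when $m$ is at most a small fixed power of $n$.

## 1 Introduction

Let $A$ be an $m\times n$ matrix with columns $a_1,\dots,a_n$, where $n\ge2$, and let $e$ be a vector of ones. The von Neumann problem asks for a solution of

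$$Ax=0,\qquad e^Tx=1,\qquad x\ge0. \tag{1}$$

By Farkas' Lemma, it is infeasible exactly when the perceptron system

$$A^Ty\ge e \tag{2}$$

is feasible. An algorithm solves the problem if it returns a solution of (1) or of (2). We count arithmetic operations, comparisons and memory accesses at unit cost.

Building on Chubanov's method [5], Li, Roos and Terlaky [13] alternate von Neumann steps with rescalings of the columns and obtain the bound $O(n^5L)$. Dadush, Végh and Zambelli [8] reach $O((m^3n+mn^2)L)$ by rescaling rows. Interior point methods now work in essentially matrix multiplication time per digit of accuracy [2, 11]. Cutting plane methods [18] are deterministic and linear in $n$. Each of these bounds contains a factor that grows with the length of the data.

This factor was removed by OpenAI [16], who gave a strongly polynomial algorithm for linear programming. Li, Tang and Fang [14] lowered its cost to $O(lk^2+k^{50})$ for $k$ inequalities in $l$ free variables. The large exponent falls on the number of inequalities. Since (1) and (2) both have $n$ inequalities, their bound for our problem is $O(n^{50})$, even when $m$ is small.

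For small $m$ there is an older line of work, whose bounds are linear in $n$ and independent of $L$. Its deterministic algorithms, from Megiddo [15] through Chazelle and Matoušek [4] to Chan [3], are at least exponential in $m$. Chan's bound is $O(m)^{m/2}(\log m)^{3m}n$. Clarkson's randomized reduction [6] has only polynomial overhead, and combined with [14] it takes $m^{O(1)}n$ expected operations. Its known derandomizations construct $\varepsilon$-nets, at a cost exponential in $m$.

We obtain polynomial dependence on $m$ and nearly linear dependence on $n$ without randomization. **Theorem 5.1 states that the von Neumann problem can be solved deterministically in $m^{O(1)}n\log n$ operations**, with the algorithm of [14] as a subroutine on problems of size $m^{O(1)}$. For $\log n\le m\le n^{o(1)}$, for example, this lowers the deterministic bound independent of $L$ from $O(n^{50})$ to $n^{1+o(1)}$. We do not improve the randomized bound, nor the known bounds for $m$ comparable to $n$.

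The algorithm takes no von Neumann steps. Its outer loop is Clarkson's reweighting of the columns, which needs a point that violates few of the inequalities (2). We find such a point by fixing one coordinate at a time at the median of the values proposed by small samples. Medians and induction on the dimension go back to Megiddo [15]. The obstacle is that losing even a constant factor per coordinate makes the cost exponential. Our contribution is a family of convex relaxations whose parameter changes only by an *additive* constant when we pass from the whole system to the samples or back. The samples are the vertex links of a high-dimensional expander of Kaufman and Oppenheim [12]. Expanders of this type were used as two-level samplers in [9].

Section 2 collects the tools. Section 3 develops the relaxations and the Median Procedure. Section 4 gives the main algorithm, Section 5 its complexity, and Section 6 its limitations.

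## 2 Preliminaries

We solve all small linear programs by the following result.

**Theorem 2.1.** *[14, Theorem 1] A linear program with $k\ge1$ inequalities, $l$ free variables and real data can be solved deterministically in $O(lk^2+k^{50})$ operations. The algorithm returns an optimal primal–dual pair, a certificate of unboundedness, or a Farkas certificate of infeasibility. On rational input, all intermediate numbers have polynomial length.*

Throughout the paper,

$$d=m+2,\qquad \Lambda=65d^3,\qquad \gamma=\Lambda^{-27},$$

and $p$ is the least prime with $p\ge4\gamma^{-2}$. Thus $p=m^{O(1)}$. Since $d\ge3$, we have $\Lambda\ge585d$.

Probability serves only as notation for finite averages, and $\|Z\|_2=(\mathbb EZ^2)^{1/2}$. A pair of random variables $(X,Y)$ is *$\gamma$-mixing* if the correlation of any function of $X$ with any function of $Y$ is at most $\gamma$. In that case every real function $f$ satisfies

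$$\big\|\mathbb E[f(X)\mid Y]-\mathbb Ef(X)\big\|_2\le\gamma\|f(X)\|_2, \tag{3}$$

and the same holds with $X$ and $Y$ exchanged. We write $[N]=\{1,\dots,N\}$.

The first lemma is the construction of [12]; see also [10]. We include a proof in the form we need. Its last estimate is Oppenheim's descent argument [17].

**Lemma 1.** *In $p^{O(1)}n\log n$ operations one can list $Np^7$ triples from $[N]^3$, where $2n\le N\le p^{17}n$, with the following properties. If $(X_1,X_2,X_3)$ is drawn uniformly from the list, then each $X_r$ is uniform on $[N]$. Any two of the variables are $\gamma$-mixing, both unconditionally and conditionally on any value of the third.*

*Proof.* Let $R=\mathbb F_p[\xi]/(\xi^\nu)$ with $\nu\ge3$, and let $G=SL_3(R)$. Write $P_j$ for the polynomials of degree at most $j$, and $E_{ij}(f)$ for the elementary matrices. The matrices

$$k(\alpha,\beta,\eta)=\begin{pmatrix}1&\alpha&\eta\\0&1&\beta\\0&0&1\end{pmatrix},\qquad \alpha,\beta\in P_1,\quad\eta\in P_2,$$

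form a subgroup $\Gamma_3$ of order $p^7$. Cyclic shifts of the row and column indices give two further subgroups: $\Gamma_1$ contains $E_{23}(P_1)$ and $E_{31}(P_1)$, and $\Gamma_2$ contains $E_{31}(P_1)$ and $E_{12}(P_1)$. Any two of the three subgroups generate $G$. Indeed, repeated commutators produce all elementary matrices, and these generate $SL_3$ over a local ring.

For $g$ uniform in $G$, let $X_r$ be the number given to the coset $g\Gamma_r$. It is uniform on $[N]$, where $N=|G|/p^7$. Choose the least $\nu\ge3$ with $N\ge2n$. Since $|G|=p^{8(\nu-1)}|SL_3(\mathbb F_p)|$, we have $N\le p^{17}n$ and $\nu=O(\log n)$. The elements and cosets can be enumerated by graph search, storing matrices in a trie. Each lookup, and each multiplication by an element of some $\Gamma_r$, costs $p^{O(1)}\nu$ operations.

For conditional mixing it suffices, by symmetry, to fix $X_3$. Then $g=g_0k(\alpha,\beta,\eta)$ with $(\alpha,\beta,\eta)$ uniform. Here $X_2$ depends only on $(\beta,\eta)$, and $X_1$ only on $(\alpha,\eta-\alpha\beta)$. If $\chi$ is a character of $P_2$, then

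$$\mathbb E\big[\varphi(\alpha)\chi(\eta-\alpha\beta)\mid\beta,\eta\big]=\chi(\eta)\,\mathbb E_\alpha\big[\varphi(\alpha)\overline{\chi(\alpha\beta)}\big].$$

For trivial $\chi$ the right side is the mean. For nontrivial $\chi$, the map sending $\beta$ to the character $\alpha\mapsto\chi(\alpha\beta)$ is a nontrivial homomorphism, because the products $\alpha\beta$ span $P_2$. It therefore takes each value for at most a fraction $1/p$ of the $\beta$. By Parseval's identity, the right side has norm at most $p^{-1/2}\|\varphi\|_2$. Distinct $\chi$ give orthogonal functions on both sides, so the conditional correlation is at most $p^{-1/2}$.

Let $\mu$ be the largest unconditional correlation between functions of two of the variables. By symmetry it is attained by some $f(X_1)$ and $f'(X_2)$ of mean zero and variance one. We have $\mu<1$, since a function on $G$ that is invariant under both $\Gamma_1$ and $\Gamma_2$ is constant. Let $a,a'\le\mu$ be the norms of $\mathbb E[f\mid X_3]$ and $\mathbb E[f'\mid X_3]$. Conditioning on $X_3$ gives

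$$\mu\le aa'+p^{-1/2}\sqrt{(1-a^2)(1-a'^2)}\le aa'+p^{-1/2}(1-aa')\le\mu^2+p^{-1/2}(1-\mu^2).$$

Subtracting $\mu^2$ and dividing by $1-\mu$ yields $\mu\le2p^{-1/2}\le\gamma$. □

The next lemma is an application of Auerbach's choice of a basis of maximum volume.

**Lemma 2.** *Let $V\in\mathbb R^d$ be a function of $X$, and let $S$ be the span of its values. There are a basis $(g_k)$ of $S$, with coordinate functionals $\phi_k$, and functions $\rho_k$ of $X$ such that*

$$g_k=\mathbb E[\rho_kV],\qquad|\rho_k|\le1,\qquad\mathbb E|\phi_k(V)|\le1.$$

*Put $|u|_*=\sum_k|\phi_k(u)|$. Let $\mathbb E'$ refer to another distribution on the values of $X$, and suppose that $|\mathbb E'[\rho_kV]-g_k|_*\le\frac12$ for all $k$. Then $\max_kh(g_k)\le2\mathbb E'h(V)$ for every seminorm $h$.*

*Proof.* The compact set $Z=\{\mathbb E[\rho(X)V]:|\rho|\le1\}$ spans $S$. Choose a basis in $Z$ of maximum volume. By Cramer's rule, $|\phi_k|\le1$ on $Z$. Taking $\rho=\operatorname{sign}\phi_k(V)$ gives $\mathbb E|\phi_k(V)|\le1$.

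Every $u\in S$ satisfies $h(u)\le|u|_*\max_kh(g_k)$. Hence $h(g_j)\le\mathbb E'h(V)+\frac12\max_kh(g_k)$ for each $j$, which proves the last claim. If $S=\{0\}$, empty maxima are read as zero. □

Finally, we need to shorten a few outlying vectors. The first step of the following proof is the leverage reduction of Cohen et al. [7].

**Lemma 3.** *Let $(X,Y)$ be $\gamma$-mixing, let $W\in\mathbb R^d$ be a function of $X$, and let $C\ge1$. There are a seminorm $h$ and functions $\vartheta\in[0,1]$ and $\omega\ge0$ of $X$ such that $\tilde W=\sqrt\vartheta\,W$ satisfies:*

1. *$\Pr(\tilde W\ne W)\le d/C$;*
2. *$|b^T\tilde W|\le\omega h(b)$ for all $b$, with $\mathbb E\omega\le d$ and $\omega\le Cd$;*
3. *with probability at least $1-2\gamma Cd^2$, we have $h(b)\le2\mathbb E[\,|b^T\tilde W|\mid Y]$ for all $b$.*

*Proof.* Fix $\epsilon>0$ and write $M=\epsilon I+\mathbb E[\vartheta WW^T]$. Maximize $\mathbb E\vartheta$ subject to $0\le\vartheta\le1$ and $\vartheta W^TM^{-1}W\le C$ at every value of $X$. The last constraint is tight wherever $\vartheta<1$, because increasing one value of $\vartheta$ only relaxes the constraints at the other values. Since $\mathbb E[\vartheta W^TM^{-1}W]\le d$, we get $\Pr(\vartheta<1)\le d/C$.

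Let $\epsilon\to0$ along a sequence on which $\vartheta$ converges and the set $\{\vartheta<1\}$ is constant. The limit satisfies the first claim and

$$(b^T\tilde W)^2\le C\,\mathbb E(b^T\tilde W)^2\le C\max|b^T\tilde W|\cdot\mathbb E|b^T\tilde W|.$$

Thus $\max|b^T\tilde W|\le C\,\mathbb E|b^T\tilde W|$ for every $b$.

Apply Lemma 2 to $\tilde W$. Then $|\phi_k(\tilde W)|\le C$, so the second claim holds with $\omega=|\tilde W|_*$ and $h(b)=\max_k|b^Tg_k|$. By (3), applied to each coordinate,

$$\mathbb E\sum_k\big|\mathbb E[\rho_k\tilde W\mid Y]-g_k\big|_*\le\gamma Cd^2.$$

Markov's inequality and the last part of Lemma 2, used with the seminorm $u\mapsto|b^Tu|$, give the third claim. □

## 3 The Median Procedure

The input of the procedure is a list $b_1,\dots,b_N\in\mathbb R^d$, in which repetitions are allowed. It looks for a point of

$$F_0=\{z\in\mathbb R^d:\ z\ge0,\ z_d=1\}$$

that violates few of the inequalities $b_i^Tz\ge0$.

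Let $\pi$ be the distribution of $(X_1,X_2)$ in Lemma 1. Let $\pi_c$ be its conditional distribution given $X_3=c$, with expectation $\mathbb E_c$. We call $\pi_c$ *sample $c$*. It involves at most $2p^7$ indices. All these distributions are $\gamma$-mixing. We put $B_s=b_{X_s}$, and $(s,t)$ always stands for either $(1,2)$ or $(2,1)$.

### 3.1 Bounds for relaxed solutions

Let $\pi'$ be $\pi$ or one of the $\pi_c$, and let $\lambda\ge0$. Define $\mathcal R_\lambda(\pi')$ as the set of $z\in\mathbb R^d$ for which there are vectors $W_1=w_1(X_1)$ and $W_2=w_2(X_2)$ such that, under $\pi'$,

$$B_s^T(z+W_s)\ \ge\ \lambda\,\mathbb E\big[\,|B_s^TW_t|\ \big|\ X_s\big]\qquad(s=1,2) \tag{4}$$

holds with probability one. Each inequality may thus use its own correction of $z$, but it must leave a margin against the corrections of its neighbors.

The set $\mathcal R_\lambda(\pi')$ is a polyhedral cone. Taking $W_1=W_2=0$ shows that it contains every $z$ that satisfies the inequalities involved in $\pi'$.

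The certificates for this relaxation are rescalings of the vectors $b_i$ under which each vector is a bounded combination of its neighbors.

**Lemma 4.** *Let $1\le\lambda\le\Lambda$, and suppose that $v^Tz\ge0$ on $\mathcal R_\lambda(\pi')$. Then there are $U_s=x_s(X_s)B_s$ with $x_s\ge0$, and functions $\sigma_s(X_1,X_2)\in[-1,1]$, such that under $\pi'$*

$$v=\mathbb E[U_1+U_2],\qquad U_s=\lambda\,\mathbb E[\sigma_sU_t\mid X_s]. \tag{5}$$

*Moreover, every seminorm $h$ satisfies*

$$\max_s\|h(U_s)\|_2\le2\lambda^2\min_s\mathbb Eh(U_s). \tag{6}$$

*Proof.* Replace the absolute values in (4) by all choices of signs. By Farkas' Lemma, $v^Tz$ is a nonnegative combination of the resulting linear forms. Collecting the forms that belong to the same $s$ and the same value of $X_s$ gives an identity

$$v^Tz=\sum_{s=1}^2\mathbb E\big[U_s^T(z+W_s)-\lambda\sigma_tU_s^TW_t\big]$$

in the variables $z,w_1,w_2$. Comparing coefficients gives (5).

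By (5), $h(U_s)\le\lambda\mathbb E[h(U_t)\mid X_s]$. Hence $\mathbb Eh(U_s)\le\lambda\mathbb Eh(U_t)$, and by (3)

$$\|h(U_s)\|_2\le\lambda\mathbb Eh(U_t)+\lambda\gamma\|h(U_t)\|_2.$$

As $\lambda\gamma\le\frac12$, these inequalities imply (6). □

The corrections $W_s$ need not satisfy any bound like (6), so we shorten them. Suppose that $z\in\mathcal R_{\lambda+\kappa}(\pi')$ with $\lambda,\kappa\ge0$. Apply Lemma 3 to each $W_s$, obtaining $\tilde W_s$, $h_s$ and $\omega_s$. Since $|b^T\tilde W_t|\le|b^TW_t|$ for all $b$, we get

$$B_s^T(z+\tilde W_s)\ \ge\ \lambda\,\mathbb E\big[\,|B_s^T\tilde W_t|\ \big|\ X_s\big]+\frac\kappa2\,h_t(B_s) \tag{7}$$

outside a set of values of $X_s$ of probability at most $d/C+2\gamma Cd^2$.

**Lemma 5.** *If $z\in\mathcal R_{64d^3}(\pi)$, then $b_i^Tz<0$ for at most $N/(8d)$ indices $i$.*

*Proof.* Use (7) with $\lambda=0$, $\kappa=64d^3$ and $C=32d^2$. Both $X_1$ and $X_2$ are uniform on $[N]$, so the two exceptional sets together have density at most

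$$2\Big(\frac1{32d}+64\gamma d^4\Big)\le\frac1{8d}.$$

For any other $i$, the bound $\omega_s\le32d^3$ gives $b_i^Tz\ge32d^3\big(h_t(b_i)-h_s(b_i)\big)$ for both choices of $(s,t)$. Hence $b_i^Tz\ge0$. □

### 3.2 Passing between the system and its samples

Restriction to a sample preserves (5) and (7) only approximately. The next lemma shows that the extra term in (7) absorbs the errors.

**Lemma 6.** *Let $(X_1,X_2)$ be $\gamma$-mixing, let $1\le\lambda\le\Lambda$, and let $z\in\mathbb R^d$. Let $U_s,\tilde W_s\in\mathbb R^d$ and $\omega_s\ge0$ be functions of $X_s$, and let $h_s$ be seminorms. Assume the following for $s=1,2$ and every seminorm $h$.*

*(a) $\|h(U_s)\|_2\le\Lambda^3\mathbb Eh(U_s)$.*

*(b) $U_s=\lambda\mathbb E[\sigma_sU_t\mid X_s]+\Delta_s$, where $|\sigma_s|\le1$ and $\mathbb Eh(\Delta_s)\le\Lambda^{-15}\mathbb Eh(U_t)$.*

*(c) $|b^T\tilde W_s|\le\omega_sh_s(b)$ for all $b$, with $\mathbb E\omega_s\le\Lambda$ and $\omega_s\le\Lambda^{14}$.*

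*(d) With probability at least $1-\Lambda^{-12}$,*

$$U_s^T(z+\tilde W_s)\ge\lambda\,\mathbb E\big[\,|U_s^T\tilde W_t|\ \big|\ X_s\big]+h_t(U_s).$$

*Then $\mathbb E[U_1+U_2]^Tz\ge\Lambda^{-3}M$, where $M=\mathbb E|U_1^Tz|+\mathbb E|U_2^Tz|$.*

*Proof.* Put

$$T_s=U_s^Tz,\qquad H_s=h_t(U_s),\qquad D_s=\mathbb E\big[\,|U_s^T\tilde W_t|\ \big|\ X_s\big],\qquad\Theta=\mathbb EH_1+\mathbb EH_2.$$

Let $I_s$ be the indicator that the inequality in (d) fails. By (a) and the Cauchy–Schwarz inequality,

$$\mathbb E[I_sH_s]\le\Lambda^{-3}\mathbb EH_s,\qquad\mathbb E[I_s|T_s|]\le\Lambda^{-3}\mathbb E|T_s|. \tag{8}$$

By (c), $D_s\le H_s(\Lambda+\zeta_s)$, where $\zeta_s=|\mathbb E[\omega_t\mid X_s]-\mathbb E\omega_t|$. By (3), $\|\zeta_s\|_2\le\Lambda^{-13}$, so (a) gives $\mathbb E[H_s\zeta_s]\le\Lambda^{-10}\mathbb EH_s$. Therefore

$$\mathbb ED_s\le(\Lambda+\Lambda^{-10})\mathbb EH_s,\qquad\mathbb E[I_sD_s]\le2\Lambda^{-2}\mathbb EH_s. \tag{9}$$

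Since $\tilde W_s$ is a function of $X_s$, conditions (b) and (c) give

$$\mathbb E|U_s^T\tilde W_s|\le\lambda\mathbb ED_t+\Lambda^{14}\mathbb Eh_s(\Delta_s)\le\lambda\mathbb ED_t+\Lambda^{-1}\mathbb EH_t. \tag{10}$$

Let $\Sigma=\sum_s\mathbb E[(1-I_s)T_s]$. By (d),

$$\Sigma\ge\sum_s\mathbb E\big[(1-I_s)(\lambda D_s+H_s)\big]-\sum_s\mathbb E|U_s^T\tilde W_s|.$$

When we insert (8)–(10), the terms $\lambda\mathbb ED_s$ cancel, and

$$\Sigma\ge(1-\Lambda^{-3}-3\Lambda^{-1})\Theta\ge\Theta/2.$$

Where $I_s=0$, condition (d) also gives $T_s\ge-|U_s^T\tilde W_s|$. By (9) and (10), $\sum_s\mathbb E|U_s^T\tilde W_s|\le2\Lambda^2\Theta$. Hence

$$\sum_s\mathbb E\big[(1-I_s)|T_s|\big]\le\Sigma+4\Lambda^2\Theta\le9\Lambda^2\Sigma.$$

The left side is at least $(1-\Lambda^{-3})M$ by (8). Using (8) once more,

$$\mathbb E[T_1+T_2]\ge\Sigma-\Lambda^{-3}M\ge\Big(\frac{1-\Lambda^{-3}}{9\Lambda^2}-\Lambda^{-3}\Big)M\ge\Lambda^{-3}M.\qquad\square$$

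In the next two proofs we use (7) with $\kappa=4$ and $C=\Lambda^{13}$. Its exceptional probability is then at most $2d\Lambda^{-13}$. Also $\mathbb E\omega_s\le d$ and $\omega_s\le\Lambda^{14}$.

**Lemma 7.** *Let $1\le\lambda\le\Lambda$ and $z\in\mathcal R_{\lambda+4}(\pi)$. Then $z\in\mathcal R_\lambda(\pi_c)$ for at least $4N/5$ values of $c$.*

*Proof.* Start from (7) under $\pi$. Conditionally on $X_s=i$, the quantity $|b_i^T\tilde W_t|$ is a function of $X_t$ bounded by $Cd\,h_t(b_i)$, and $(X_t,X_3)$ is $\gamma$-mixing. By (3) and Markov's inequality, conditioning also on $X_3$ raises its mean by more than $h_t(b_i)/\lambda$ with probability at most $\lambda\gamma Cd\le d\Lambda^{-13}$. If $h_t(b_i)=0$, the mean does not change at all. So

$$B_s^T(z+\tilde W_s)\ge\lambda\,\mathbb E\big[\,|B_s^T\tilde W_t|\ \big|\ X_s,X_3\big]+h_t(B_s) \tag{11}$$

fails with probability at most $3d\Lambda^{-13}$.

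Apply Markov's inequality, with factor 20, to the conditional failure probability of (11) and to $\mathbb E_c\omega_s$, for $s=1,2$. For at least $4N/5$ values of $c$, both failure probabilities are at most $60d\Lambda^{-13}\le\Lambda^{-12}$, and both means are at most $20d\le\Lambda$.

Fix such a $c$, and let $v$ be any vector in the dual cone of $\mathcal R_\lambda(\pi_c)$. Take $U_1,U_2$ from Lemma 4 for $\pi_c$. All hypotheses of Lemma 6 hold under $\pi_c$: (a) follows from (6), (b) holds with $\Delta_s=0$, (c) was just checked, and (d) is (11) multiplied by $x_s$. Thus $v^Tz\ge0$. Since $\mathcal R_\lambda(\pi_c)$ is a closed convex cone, it contains $z$. □

**Lemma 8.** *Let $1\le\lambda\le\Lambda$. If a polyhedron $F$ meets $\mathcal R_{\lambda+4}(\pi_c)$ for more than $N/5$ values of $c$, then it meets $\mathcal R_\lambda(\pi)$.*

*Proof.* Suppose not. Disjoint polyhedra can be strictly separated, so there is a $v$ with $v^Tz<0$ on $F$ and $v^Tz\ge0$ on $\mathcal R_\lambda(\pi)$. We obtain a contradiction by showing that $v^Tz\ge0$ on $\mathcal R_{\lambda+4}(\pi_c)$ for at least $4N/5$ values of $c$.

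Take $U_s$ and $\sigma_s$ from Lemma 4 for $\pi$. By (5), the values of $U_1$ and those of $U_2$ span the same subspace $S$. Define

$$v_c=\mathbb E_c[U_1+U_2],\qquad\Delta_s=U_s-\lambda\mathbb E[\sigma_sU_t\mid X_s,X_3].$$

Fix $t$, and apply Lemma 2 to $U_t$ to obtain $g_k,\rho_k,\phi_k$ and $|\cdot|_*$. By (6), both $\|\phi_k(U_1)\|_2$ and $\|\phi_k(U_2)\|_2$ are at most $2\Lambda^2$. Consider the error

$$\varepsilon_t(c)=\sum_k\big|\mathbb E_c[\rho_kU_t]-g_k\big|_*+|v_c-v|_*+\mathbb E_c|\Delta_s|_*.$$

We bound its average over $c$ by applying (3) to each coordinate. For the first two terms we use the mixing of $X_3$ with $X_1$ and with $X_2$. For the third term, (5) gives

$$\Delta_s=\lambda\big(\mathbb E[\sigma_sU_t\mid X_s]-\mathbb E[\sigma_sU_t\mid X_s,X_3]\big).$$

Mixing of $(X_t,X_3)$ conditionally on $X_s$ therefore yields $\|\phi_k(\Delta_s)\|_2\le2\lambda\gamma\Lambda^2$. Altogether, the average of $\varepsilon_t(c)$ is at most

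$$2\gamma\Lambda^2(d^2+2d+\lambda d)\le4d\Lambda^{-24}.$$

The average of $\mathbb E_c|U_t|_*^2$ is at most $4d^2\Lambda^4$.

Apply Markov's inequality, with factor 20, to these two quantities for $t=1,2$. For at least $4N/5$ values of $c$ and both $t$, each with its own norm $|\cdot|_*$,

$$\varepsilon_t(c)\le\tfrac12\Lambda^{-15},\qquad\big(\mathbb E_c|U_t|_*^2\big)^{1/2}\le9d\Lambda^2.$$

Fix such a $c$. Lemma 2 gives $h(u)\le2|u|_*\,\mathbb E_ch(U_t)$ for all $u\in S$ and all seminorms $h$. Taking $u=U_t$ and $u=\Delta_s$ proves (a) and (b) of Lemma 6 under $\pi_c$. Taking $u=v_c-v$ shows that

$$|(v_c-v)^Tz|\le\Lambda^{-15}\,\mathbb E_c|U_t^Tz|\qquad\text{for all }z. \tag{12}$$

Now let $z\in\mathcal R_{\lambda+4}(\pi_c)$. Use (7) under $\pi_c$ and multiply it by $x_s$. This gives (c) and (d). By Lemma 6 and (12), $v^Tz\ge(\Lambda^{-3}-\Lambda^{-15})M\ge0$. □

### 3.3 The Median Procedure (MP)

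Lemmas 7 and 8 let the samples choose one coordinate at a cost of 8 in the parameter $\lambda$. Accordingly, put

$$\lambda_k=64d^3+8(d-1-k),\qquad k=0,\dots,d-1.$$

Then $\lambda_k+4\le\Lambda$ for every $k$.

**Algorithm 1** [CASE, $J$, $z$] = Median Procedure$(b_1,\dots,b_N)$

1. For each $c\in[N]$, test whether the inequalities $b_i^Tz\ge0$ involved in sample $c$ have a solution in $F_0$. If some test fails, return CASE = 1 and the index set $J$ of that sample.
2. For $k=1,\dots,d-1$:
   - For each $c\in[N]$, compute $\ell_c=\min\{z_k:\ z\in F_{k-1}\cap\mathcal R_{\lambda_k+4}(\pi_c)\}$, with $\ell_c=+\infty$ if the set is empty.
   - Let $\theta_k$ be the $\lceil N/2\rceil$-th smallest of the $\ell_c$.
   - Set $F_k=F_{k-1}\cap\{z:z_k=\theta_k\}$.
3. Return CASE = 0 and $z=(\theta_1,\dots,\theta_{d-1},1)$.

### 3.4 Complexity of MP

**Theorem 3.1.** *The MP solves at most $dN$ linear programs, each with $O(p^7)$ inequalities and $O(dp^7)$ variables, and performs $m^{O(1)}N$ other operations. It returns one of the following:*

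- *CASE = 1: at most $2p^7$ of the inequalities, with no common solution in $F_0$.*
- *CASE = 0: a point $z\in F_0$ that violates at most $N/(8d)$ of the inequalities and is lexicographically no larger than any point of $F_0$ that satisfies all of them.*

*Proof.* One auxiliary variable for each absolute value in (4) gives linear programs of the stated size. They are bounded below because $z\ge0$. Each median takes $O(N)$ operations [1].

Suppose that all tests in Step 1 succeed. We prove by induction that $F_k$ is well defined and meets $\mathcal R_{\lambda_k}(\pi)$. The set $F_0$ meets every $\mathcal R_{\lambda_0+4}(\pi_c)$, so Lemma 8 gives the case $k=0$.

Let $z'\in F_{k-1}\cap\mathcal R_{\lambda_k+8}(\pi)$. By Lemma 7, $z'$ is feasible for at least $4N/5$ of the programs of iteration $k$. Hence $\theta_k\le z'_k$, and in particular $\theta_k$ is finite. At least $N/2-N/5>N/5$ of these programs also have $\ell_c\le\theta_k$. By convexity, each of them has a feasible point with $k$-th coordinate $\theta_k$. Lemma 8 now shows that $F_k$ meets $\mathcal R_{\lambda_k}(\pi)$.

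Since $F_{d-1}=\{z\}$, we have $z\in\mathcal R_{64d^3}(\pi)$, and Lemma 5 bounds the number of violations.

Finally, let $z^*\in F_0$ satisfy all the inequalities. If it agrees with $z$ in the first $k-1$ coordinates, then it is feasible for every program of iteration $k$. So $\theta_k\le z_k^*$, which proves the lexicographic claim. □

## 4 The column-wise reweighting algorithm

We now turn points with few violations into an exact answer. The reweighting scheme and its counting argument are Clarkson's [6], with the MP in place of his random sample.

### 4.1 Reweighting

Every $y\in\mathbb R^m$ can be written as $y(z)=(z_1,\dots,z_m)^T-z_{m+1}e$ with $z\in F_0$. With $\hat a_j=(a_j^T,\,-e^Ta_j,\,-1)^T\in\mathbb R^d$, system (2) becomes

$$z\in F_0,\qquad\hat a_j^Tz\ge0\quad(j=1,\dots,n). \tag{13}$$

Column $j$ carries a weight $q_j>0$, and $Q=\sum_jq_j$. The *list of $q$* contains $\lceil Nq_j/(2Q)\rceil$ copies of each $\hat a_j$. These occupy at most $N/2+n\le N$ positions, and the rest are filled with copies of $\hat a_1$. The list can be formed by counting, in $O(N)$ operations.

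### 4.2 The column-wise reweighting algorithm

**Algorithm 2** The Column-wise Reweighting Algorithm

1. Construct the triples of Lemma 1, and set $q=e$.
2. Run the MP on the list of $q$.
3. If CASE = 1, let $A_J$ consist of the columns that occur at the positions in $J$. The system $A_J^Ty\ge e$ is infeasible. Compute a Farkas certificate $x_J\ge0$ with $A_Jx_J=0$ and $e^Tx_J=1$. Extend it by zeros and return it as a solution of (1).
4. Let $V=\{j:\hat a_j^Tz<0\}$. If $V=\emptyset$, return $y(z)$ as a solution of (2).
5. Double $q_j$ for every $j\in V$, and go to Step 2.

**Lemma 9.** *Step 5 is executed at most $3d\ln n$ times.*

*Proof.* If (13) is infeasible, let $\Omega=F_0$. Otherwise, let $z^*$ be its lexicographically smallest solution, and let $\Omega$ consist of the points of $F_0$ that are lexicographically smaller than $z^*$. In both cases $\Omega$ is convex and contains no solution of (13). By Helly's theorem in the hyperplane $z_d=1$, there is a set $K$ of at most $d$ columns such that every point of $\Omega$ violates the inequality of some column in $K$.

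Whenever Step 5 is reached, $z$ is not a solution, so Theorem 3.1 gives $z\in\Omega$. Hence some weight in $K$ is doubled. The same theorem gives

$$\sum_{j\in V}\frac{Nq_j}{2Q}\le\frac N{8d},$$

so $Q$ grows by a factor of at most $1+1/(4d)$. After $T\ge1$ executions,

$$2^{T/d}\le\max_{j\in K}q_j\le Q\le n\exp\big(T/(4d)\big).$$

Thus $T\le d\ln n/(\ln2-\frac14)\le3d\ln n$. □

## 5 Complexity

Apart from solving its small linear programs, Algorithm 2 makes no use of Theorem 2.1. Combining the two gives our main result.

**Theorem 5.1.** *Let $A$ be a real $m\times n$ matrix with $n\ge2$. Algorithm 2 is deterministic and returns either a solution of the von Neumann problem (1) or a solution of (2), which certifies that (1) is infeasible. It solves $m^{O(1)}n\log n$ linear programs with $m^{O(1)}$ variables and inequalities each. When these are solved by Theorem 2.1, the total number of operations is*

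$$m^{O(1)}\,n\log n.$$

*If $A$ is integral, all intermediate numbers have length polynomial in its binary size, so the algorithm is strongly polynomial.*

*Proof.* Both possible outputs are correct by construction. By Lemma 9, the MP is called $O(d\log n)$ times. By Theorem 3.1, each call solves at most $dN$ linear programs of size $m^{O(1)}$, where $N\le p^{17}n$. Step 3 solves at most one more. Each program costs $m^{O(1)}$ operations by Theorem 2.1. Step 1 costs $m^{O(1)}n\log n$ by Lemma 1, and the remaining work is $m^{O(1)}N$ per call. This proves the operation count.

Now let $A$ be integral. The weights have $O(d\log n)$ bits, and they are the only numbers carried from one call of the MP to the next. Within a call, $\theta_1,\dots,\theta_{k-1}$ enter the programs of iteration $k$ only through their right-hand sides. By duality, $\theta_k$ is a linear combination of $1,\theta_1,\dots,\theta_{k-1}$ whose coefficients come from a basic dual solution. By Cramer's rule, these coefficients have polynomial length, with a bound independent of the earlier $\theta_j$. Over a common denominator, the lengths of the $\theta_j$ therefore grow only additively in each of the $d-1$ iterations. All the linear programs thus have input of polynomial length, and Theorem 2.1 bounds their intermediate numbers. □

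The analysis of the MP and Lemma 9 did not use the special form of the vectors $\hat a_j$. For any system of the form (13), the method finds either a small infeasible subsystem or the lexicographically smallest solution. This has the following consequence.

**Corollary 5.2.** *With the subroutine of Theorem 2.1, a linear program $\min\{f^Ty:A^Ty\ge\beta\}$ with $m$ variables and $n\ge2$ inequalities can be solved deterministically in $m^{O(1)}n\log n$ operations.*

*Proof.* Decide feasibility by replacing the last entry of $\hat a_j$ with $-\beta_j$. If the program is feasible, test the system $A^Tr\ge0$, $-f^Tr\ge1$ in the same way. A solution proves unboundedness. Otherwise a Farkas certificate gives $x\ge0$ with $Ax=f$, and $\beta^Tx$ is a lower bound on the optimal value. Add a new first coordinate $z_0\ge0$ and the inequality $z_0\ge f^Ty-\beta^Tx$, and run the method with $d=m+3$. The lexicographically smallest solution gives an optimal $y$. □

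## 6 Concluding remarks

We report no computations, because the constants rule out practical use. We made no attempt to optimize them. Our choices give $p=O(m^{162})$, and the exponent of $m$ in Theorem 5.1 is in the tens of thousands. Part of it comes from Theorem 2.1, and any faster strongly polynomial solver would lower that part.

Two questions remain open. One is whether the factor $\log n$ can be removed; because of it, the algorithms of [3, 4, 15] are still asymptotically faster for fixed $m$. The other is whether a deterministic reduction can have an overhead in $m$ as small as that of Clarkson's.

## References

[1] M. Blum, R. W. Floyd, V. Pratt, R. L. Rivest, and R. E. Tarjan. Time bounds for selection. *Journal of Computer and System Sciences*, 7, 1973.

[2] J. van den Brand. A deterministic linear program solver in current matrix multiplication time. In *Proceedings of SODA*, 2020.

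[3] T. M. Chan. Improved deterministic algorithms for linear programming in low dimensions. *ACM Transactions on Algorithms*, 14, 2018.

[4] B. Chazelle and J. Matoušek. On linear-time deterministic algorithms for optimization problems in fixed dimension. *Journal of Algorithms*, 21, 1996.

[5] S. Chubanov. A polynomial projection algorithm for linear feasibility problems. *Mathematical Programming*, 153, 2015.

[6] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42, 1995.

[7] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. In *Proceedings of ITCS*, 2015.

[8] D. Dadush, L. A. Végh, and G. Zambelli. Rescaling algorithms for conic feasibility. *Mathematics of Operations Research*, 45, 2020. arXiv:1611.06427.

[9] I. Dinur, P. Harsha, T. Kaufman, I. Livni Navon, and A. Ta-Shma. List decoding with double samplers. In *Proceedings of SODA*, 2019.

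[10] P. Harsha and R. Saptharishi. A note on the elementary construction of high-dimensional expanders of Kaufman and Oppenheim. Preprint, 2019.

[11] S. Jiang, R. Kyng, and G. Zöcklein. Solving linear programs in truly matrix multiplication time. arXiv:2612.24403, 2026.

[12] T. Kaufman and I. Oppenheim. Construction of new local spectral high dimensional expanders. In *Proceedings of STOC*, 2018.

[13] D. Li, C. Roos, and T. Terlaky. A polynomial column-wise rescaling von Neumann algorithm. ISE Technical Report 15T-010, Lehigh University, 2015.

[14] Y. Li, J. Tang, and C. Fang. Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390, 2026.

[15] N. Megiddo. Linear programming in linear time when the dimension is fixed. *Journal of the ACM*, 31, 1984.

[16] OpenAI. Manuscript giving a strongly polynomial algorithm for linear programming, 2026. Cited as described in [14].

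[17] I. Oppenheim. Local spectral expansion approach to high dimensional expanders, Part I: Descent of spectral gaps. *Discrete & Computational Geometry*, 59, 2018.

[18] P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 73, 1996.
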